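# ON RECOVERING A COPULA OF FULL SUPPORT FROM THE DEVIATIONS OF THE EMPIRICAL D.F., AND A COUPLING WITH COIN TOSSING

Claude

*Autonomous unpublished manuscript*

**1. Introduction and preliminaries.** Suppose that $X_1,X_2,\dots$ are independent random vectors in $R^m$ with the same continuous distribution function (d.f.) $F$. Write $S_n$ for the empirical d.f. of the first $n$ of them, and put $D_n=\sup_x|S_n(x)-F(x)|$. Passing each coordinate through its own d.f. leaves every $D_n$ unchanged with probability one (w.p.1). We therefore take $F$ to be a *copula*, that is, a d.f. on the unit cube $I^m$ with uniform marginals. We call $F$ *full* if its support is all of $I^m$, as happens when it has a positive density.

For $m=1$ there is only one copula, and Chung [7] found the upper and lower classes of $n^{1/2}D_n$. For general $m$, Kiefer [11] proved that w.p.1

$$\limsup_{n\to\infty}\ n^{1/2}D_n\big/(\tfrac12\log\log n)^{1/2}=1, \tag{1.1}$$

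a statement in which neither $m$ nor $F$ appears. He also pointed out that the next term is not universal. For the boundaries $[\frac12\log\log n+\lambda\log\log\log n]^{1/2}$, the critical $\lambda$ is $1$ when $F$ is uniform on the main diagonal of the square, and $3/2$ when $F$ is uniform on the other diagonal. Someone who is shown a single realization of the numbers $D_1,D_2,\dots$, and nothing else, can thus tell these two distributions apart.

Later work on the role of $F$ has dealt mainly with the limiting distribution of $n^{1/2}D_n$, whose existence goes back to [12]. Adler and Brown [1] showed that its tail is at most of order $r^{2(m-1)}e^{-2r^2}$, and of exactly this order for suitably nondegenerate $F$, with consequences for the upper and lower classes. Bai and Kalaj [2] give the constant in the tail under regularity conditions. Each of these results attaches one or two numbers to $F$.

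We ask how much of $F$ a single realization of $(D_n)$ determines. The answer depends on how accurately the numbers are reported. If $F$ is full and the errors are $o(n^{-1/2})$, then $F$ is determined apart from trivial changes. If errors $O(n^{-1/2})$ are allowed, nothing is determined, not even the dimension.

One trivial change is a permutation of the coordinates. To describe the other, let $G$ be a copula on $I^{m'}$, $m'\ge m$, whose first $m$ coordinates have d.f. $F$. We call the remaining coordinates *redundant* if every orthant $\{y:y\le x\}$ of $I^{m'}$ agrees, up to a $G$-null set, with an orthant that restricts only the first $m$ coordinates. A repeated coordinate is an example. Redundant coordinates have, w.p.1, no effect on any $D_n$.

THEOREM 1. *With every copula $F$, in every dimension, one can associate a Borel set $\mathcal S_F$ of real sequences so that the following hold.*

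(a) $P_F\{(D_n)\in\mathcal S_F\}=1$.

(b) *If $(d_n)\in\mathcal S_F$ and $d_n'-d_n=o(n^{-1/2})$, then $(d'_n)\in\mathcal S_F$.*

(c) *Let $F$ be a full copula on $I^m$ and $G$ any copula on $I^{m'}$. If $\mathcal S_F$ meets $\mathcal S_G$, then $m'\ge m$ and, after a permutation of its coordinates, $G$ is $F$ with $m'-m$ redundant coordinates adjoined. If $G$ is also full, then $m'=m$.*

Among full copulas, then, one realization gives w.p.1 the dimension and the entire copula, up to the order of the coordinates. Fullness cannot simply be dropped. Let $F$ put a scaled copy of an asymmetric copula on each of $[0,\frac12]^2$ and $[\frac12,1]^2$, and form $G$ by interchanging the coordinates in the upper square only. This operation carries orthants to orthants, up to null sets, so it preserves the law of $(D_n)$. Yet $G$ is neither $F$ nor its transpose.

For the opposite result, let $\mu_F$ be the mean of the limiting distribution of $n^{1/2}D_n$. By Theorem 1 of [11], it is bounded in terms of $m$ alone.

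THEOREM 2. *For every $m$ and every copula $F$ on $I^m$, the $X_i$ and a sequence of tosses of a fair coin can be defined on one probability space so that, if $N_n$ is the number of heads in $n$ tosses, then w.p.1*

$$\limsup_{n\to\infty}\ n^{1/2}\,\Big|\,D_n-|N_n/n-\tfrac12|\,\Big|\le72\mu_F. \tag{1.2}$$

*For no $F$ can $72$ be replaced by $1/2$.*

Hence a Borel set of sequences that is stable under changes of size $O(n^{-1/2})$ has the same probability for all $m$ and $F$. In particular, $o$ cannot be replaced by $O$ in Theorem 1. The law (1.1) describes one such set, so it follows from Khinchin's law for coin tossing. Theorem 2 comes from a general fact about Brownian motion.

THEOREM 3. *Let $W$ be a centered Brownian motion in a separable Banach space. Put $\mu=E\|W_1\|$ and $\sigma^2=\sup Ef(W_1)^2$, the supremum being over linear functionals of norm at most one. Then $W$ can be coupled with a standard real Brownian motion $B$ so that w.p.1*

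$$\big|\,\|W_t\|-\sigma|B_t|\,\big|\le72\mu t^{1/2}\qquad\text{for all }t\ge0. \tag{1.3}$$

For a single $t$, this is a form of the Gaussian concentration inequality [6]. What is added here is that one coupling serves for all $t$, with no iterated logarithm in the error.

We have not classified the coincidences between copulas neither of which is full. Nor do we know whether the distributions of the individual $D_n$ determine a full $F$.

The closest problems known to us are the identification of a normal vector from its extreme coordinate [3], and the recovery of a scenery from the values read along a random path [4], [10]. We use no results from those papers. For Theorem 1 we pass to the Gaussian limit and study times at which $k$ orthants are nearly tied for the maximum. The local behavior of the maximum reveals the variance at the leading orthant and the size of a change of leader (Lemma 4). It does not reveal whether an earlier leader has returned or has been replaced by a similar one. We settle that by counting the equations which a tie imposes (Lemmas 1 and 3). For Theorem 3 we use the standard splitting of a Gaussian vector into a bounded part and a Cameron–Martin part, together with a matching argument of Cantor–Bernstein type.

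We now fix notation. Write $F(A)$ for the mass of a set $A$, and put

$$A_x=\{y:y\le x\},\qquad v_x=1_{A_x}-F(x),\qquad K=\{\pm v_x:x\in I^m\}\subset L^2(F).$$

The norm of $L^2(F)$ is written $|\cdot|$. Since $|v_x-v_y|^2\le\sum_j|x_j-y_j|$, the set $K$ is compact and its covering numbers grow at most polynomially. Let $\mathcal E$ be the space of odd continuous functions on $K$, with the maximum norm. By [9] there is a Brownian motion $W$ in $\mathcal E$ with $EW_s(v)W_t(w)=\min(s,t)\langle v,w\rangle$. Put

$$Y_t=\|W_t\|=\max_KW_t,$$

so that $\mu_F=EY_1$. Csörgő and Horváth [8] proved that, for every $F$, the sample and $W$ can be so coupled that w.p.1

$$\sup_x|n[S_n(x)-F(x)]-W_n(v_x)|=O\big(n^{1/2-1/(4m)}(\log n)^{3/2}\big).$$

We need only the consequence

$$nD_n=Y_n+o(n^{1/2}). \tag{1.4}$$

Theorem 2 can be deduced at once. Apply Theorem 3 to this $W$, for which $\sigma=\max_K|v|=\frac12$. Skorokhod's embedding gives coin tosses with $2N_n-n=B_n+o(n^{1/2})$ w.p.1 (see [13]). Joining these couplings with (1.4) gives (1.2). Conversely, suppose that the left side of (1.2) is at most a constant $c$ w.p.1. Then $Y_1$ is stochastically at most $c+\frac12|B_1|$, so $c\ge\mu_F-(2\pi)^{-1/2}$. This exceeds $\mu_F/2$, since $\mu_F$ is at least its one-dimensional value $(\pi/2)^{1/2}\log2$.

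We shall use the following facts about a centered Gaussian measure $\nu$ on a separable Banach space, with Cameron–Martin space $(\mathcal H,|\cdot|)$; see [5]. The support of $\nu$ is the closure of $\mathcal H$, and the unit ball of $\mathcal H$ is compact in the Banach space. If $A$ is a closed ball about $0$ with $\nu(A)\ge\frac12$, then

$$\nu(A+g)\ge\tfrac12e^{-|g|^2/2}\qquad(g\in\mathcal H), \tag{1.5}$$

$$\nu(A+\{h:|h|\le t\})\ge\int_{-\infty}^t\varphi(s)\,ds\qquad(t\ge0), \tag{1.6}$$

where $\varphi$ is the standard normal density. The first inequality follows from the Cameron–Martin formula. The second is the isoperimetric inequality of Borell [6] and of Sudakov and Tsirelson. For the law of $W_1$ on $\mathcal E$, the space $\mathcal H$ consists of the functions $\langle h,\cdot\rangle$, $h\in L^2(F)$.

Objects belonging to a second copula $G$ will carry primes. We close this section with an arithmetical remark, which is the reason that nothing need be assumed about $G$. For $v\in K$ define $p(v)\in[0,\frac12]$ by $p(1-p)=|v|^2$. Each $v$ has the form $1_A-F(A)$, where $A$ is an orthant or the complement of one, and $F(A)\equiv\pm p(v)\pmod 1$. Call $u_1,\dots,u_k\in K$ *generic* if $1,p(u_1),\dots,p(u_k)$ are linearly independent over the rationals. Their norms are then distinct and nonzero.

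LEMMA 1. *Let $u_1,\dots,u_k\in K$ be generic and let $\delta>0$ be small enough. Suppose that $w_1,\dots,w_k\in K'$ satisfy $\big||w_i|-|u_i|\big|\le\delta$. Suppose also that, for some $j\ge1$, the point $w_0\in K'$ satisfies $\big||w_0|-|u_j|\big|\le\delta$ and $w_0\ne w_j$. Then $w_0,\dots,w_k$ are affinely independent.*

*Proof.* Write $w_i=1_{A_i}-G(A_i)$. An affine dependence is a nonzero solution $(c_0,\dots,c_k,c)$ of

$$\sum c_i=0,\qquad\sum c_i1_{A_i}=c\quad\text{a.e.}$$

The second condition consists of one equation, with coefficients $0$ and $\pm1$, for each nonnull atom generated by the $A_i$. For given $k$ there are finitely many such systems. So if there is a nonzero solution, there is one in integers bounded in terms of $k$.

Integration shows that $\sum c_iG(A_i)$ is then an integer. Hence, for some choice of signs,

$$\sum_{i\ne0,j}\pm c_i\,p(u_i)+(\pm c_0\pm c_j)\,p(u_j)$$

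differs from an integer by an amount that tends to $0$ with $\delta$. Only finitely many such combinations are possible, so for small $\delta$ genericity forces $c_i=0$ for $i\ne0,j$. Then $c_0=-c_j\ne0$ and $w_0=w_j$, a contradiction.

**2. Proof of Theorem 1.** We first record what fullness gives. Let $T=(0,1]^m\setminus\{(1,\dots,1)\}$, and note that $v_x=0$ for $x\notin T$.

LEMMA 2. *If $F$ is full, the $v_x$, $x\in T$, are linearly independent, and the support of $W_1$ is $\mathcal E$. On a bounded time interval, the support of $W$ consists of all continuous paths in $\mathcal E$ that start at $0$.*

*Proof.* Let $\alpha$ be a finite signed measure on $T$ with $\int v_x\,\alpha(dx)=0$. Then $\alpha\{x:x\ge y\}$ has one and the same value for $F$-almost all $y$, hence for a dense set of $y$. Approaching from below in every coordinate, we see that it has this value for all $y\in(0,1]^m$. The choice $y=(1,\dots,1)$ shows that the value is $0$. Thus $\alpha=0$, which proves the independence.

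Every continuous linear functional on $\mathcal E$ has the form $f\mapsto\int_Tf(v_x)\,\alpha(dx)$. By the Hahn–Banach theorem, the functions $\langle h,\cdot\rangle$ are therefore dense in $\mathcal E$. Polygonal paths from $0$ through such functions are Cameron–Martin paths for $W$, and the remaining assertions follow.

The next lemma says that a tie among $q+1$ affinely independent points has codimension $q$.

LEMMA 3. *Let $u_0,\dots,u_q\in K$ be affinely independent and let $\rho>0$ be small enough. Put $U_i=\{v\in K:|v-u_i|\le\rho\}$ and $M_i=\max_{U_i}W_1$. Let $Q_\varepsilon$ be the event that $|M_i-M_j|\le\varepsilon$ for all $i,j$.*

(i) *For any $F$, there is a $C$ such that $P(Q_\varepsilon)\le C\varepsilon^q$ for all $\varepsilon>0$.*

(ii) *If $F$ is full and the $|u_i|$ are distinct and nonzero, there is a $c>0$ such that, for small $\varepsilon$,*

$$P\Big\{Q_\varepsilon;\ W_1\le Y_1-1\text{ outside }\bigcup U_i\Big\}\ge c\varepsilon^q.$$

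*Proof.* Put $\xi_i=W_1(u_i)-W_1(u_0)$ for $1\le i\le q$. The vector $\xi$ is nondegenerate normal. In the span of the $u_j-u_0$ choose $h_i$ with $\langle h_i,u_j-u_0\rangle=\delta_{ij}$. Then

$$Z=W_1-\sum\xi_i\langle h_i,\cdot\rangle$$

is independent of $\xi$. We have $M_j-M_0=\xi_j+\psi_j(\xi)-\psi_0(\xi)$, where

$$\psi_j(\xi)=\max_{v\in U_j}\Big[Z(v)+\sum\xi_i\langle h_i,v-u_j\rangle\Big].$$

Suppose that $\rho\sum|h_i|\le\frac14$. For fixed $Z$, each $\psi_j$ then has Lipschitz constant at most $\frac14$ for the maximum norm. By the contraction principle there is one value $\xi^*$ of $\xi$ at which all the $M_j$ agree, and

$$\tfrac12|\xi-\xi^*|_\infty\le\max_j|M_j-M_0|\le\tfrac32|\xi-\xi^*|_\infty. \tag{2.1}$$

Since $\xi$ has a bounded density, conditioning on $Z$ proves (i).

For (ii), take $\rho$ so small that the sets $\pm U_i$ are disjoint. Choose $f\in\mathcal E$ with $f(u_i)=\|f\|=3$ for all $i$, and $f\le0$ outside $\bigcup U_i$. The continuous map $W_1\mapsto Z$ fixes $f$. By Lemma 2, the event $\|Z-f\|<\theta$ has positive probability for each $\theta>0$. On this event, (2.1) at $\xi=0$ gives $|\xi^*|_\infty\le4\theta$.

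For $\varepsilon\le\theta$, the further event $|\xi-\xi^*|_\infty\le\varepsilon/3$ thus has conditional probability at least a constant times $\varepsilon^q$. It implies $Q_\varepsilon$ and $|\xi|_\infty\le5\theta$. If $\theta$ was fixed small enough, it also implies $\|W_1-f\|\le1$. Then $Y_1\ge2$, while $W_1\le1$ outside $\bigcup U_i$. This proves (ii).

By (i) with $q=1$, a countable covering, and scaling, $W_t$ has w.p.1 only one maximizer on $K$ for each fixed $t>0$. We denote the norm of this maximizer by $\ell(t)$. We now show what can be read from the path of a maximum.

LEMMA 4. *Let $L\subset K$ be compact and nonempty, and put $Y_t^L=\max_LW_t$. Let $\tau$ be a bounded stopping time, and let $\Phi$ be the set of maximizers of $W_\tau$ on $L$. For $a=1,2$, as $N\to\infty$,*

$$\frac1N\sum_{n=1}^N\big[2^{n/2}(Y^L_{\tau+2^{-n}}-Y^L_\tau)\big]^a\longrightarrow\int\big(\max_\Phi g\big)^a\,P\{W_1\in dg\} \tag{2.2}$$

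*in probability.*

*Proof.* Condition on $W_\tau=z$. By the strong Markov property and scaling, the variables $g_n=2^{n/2}(W_{\tau+2^{-n}}-W_\tau)$ form a stationary Gaussian sequence, each term having the law of $W_1$. Its correlations tend to $0$, so it is ergodic. The $n$th bracket in (2.2) is $\chi_n(g_n)$, where

$$\chi_n(g)=2^{n/2}\big[\max_L(z+2^{-n/2}g)-\max_Lz\big].$$

Now $|\chi_n(g)|\le\|g\|$, and $\chi_n(g)\to\max_\Phi g$ by compactness. By dominated convergence, $\chi_n(g_n)^a-(\max_\Phi g_n)^a$ tends to $0$ in mean. The ergodic theorem completes the proof.

With $L=K$ and $a=2$, the lemma expresses $\ell(t)^2$ in terms of $Y$ by a formula that does not involve $F$. With $a=1$ it yields

$$V(\Phi)=(2\pi)^{1/2}\int\max_\Phi g\ P\{W_1\in dg\}.$$

For two points, $V(\{v,w\})=|v-w|$. More generally, if $\Phi$ is within Hausdorff distance $\rho$ of $\{v,w\}$, then

$$\big|V(\Phi)-|v-w|\big|\le\omega(\rho)=(2\pi)^{1/2}E\sup_{|u-\tilde u|\le\rho}[W_1(u)-W_1(\tilde u)], \tag{2.3}$$

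and $\omega(\rho)\to0$ as $\rho\to0$. We can now take the main step.

LEMMA 5. *Let $F$ be full, and suppose that the processes $Y$ and $Y'$ have the same law. If $u_1,\dots,u_k\in K$ are generic, $k\ge2$, there are $w_1,\dots,w_k\in K'$ with $\langle w_i,w_j\rangle=\langle u_i,u_j\rangle$ for all $i,j$.*

*Proof.* Take $\delta$ so small that Lemma 1 applies and the intervals $J_i=[|u_i|-\delta,|u_i|+\delta]$ are disjoint. Let $K_i=\{v\in K:|v|\in J_i\}$, and define $K_i'$ likewise. Take $\rho\le\delta$ so small that $\omega(\rho)\le\delta$, that $\omega'(\rho)\le\delta$, and that Lemma 3(ii) applies to $u_1,\dots,u_k$ with the sets $\pm U_i$ disjoint.

Fix a word $i_1,\dots,i_r$ in the letters $1,\dots,k$, in which neighboring letters differ and every two distinct letters are neighbors somewhere. For small rational $\eta>0$ put $s_l=1+l\eta^2$. For $1\le l<r$, writing $(i,j)=(i_l,i_{l+1})$, consider the condition

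$$\ell(s_l)\in J_i,\quad\ell(s_{l+1})\in J_j,\quad\ell(t)\in J_i\cup J_j\ \text{ for all rational }t\in[s_l,s_{l+1}]. \tag{2.4}$$

Let $\tau_l$ be the smaller of $s_{l+1}$ and the infimum of the rational $t\ge s_l$ with $\ell(t)\in J_j$. This is a stopping time for the usual right-continuous filtration. Let $\Phi_l$ be the set of maximizers of $W_{\tau_l}$ on $L=K_i\cup K_j$.

Suppose that (2.4) holds. By continuity, $Y=Y^L$ on $[s_l,s_{l+1}]$. The maximizers at the two endpoints are unique, so $s_l<\tau_l<s_{l+1}$. At time $\tau_l$, the maxima over $K_i$ and over $K_j$ both equal $Y_{\tau_l}$. Thus $\Phi_l$ consists of maximizers on $K$, and it meets both $K_i$ and $K_j$. Moreover, Lemma 4 expresses $V(\Phi_l)$ in terms of $Y$ alone, because replacing $Y^L$ by $Y$ changes only finitely many terms of (2.2).

Let $E_\eta$ be the event that, for every $l<r$, we have (2.4) and

$$\big|V(\Phi_l)-|u_i-u_j|\big|\le\delta. \tag{2.5}$$

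Define $E'_\eta$ from $W'$ in the same way, with the same intervals $J_i$ and numbers $|u_i-u_j|$. The two events are obtained from $Y$ and $Y'$ by the same formulas, so

$$P(E_\eta)=P(E'_\eta). \tag{2.6}$$

We first show that, for some $c>0$ and all small $\eta$,

$$P(E_\eta)\ge c\eta^{k-1}. \tag{2.7}$$

Choose $f_i\in\mathcal E$ of norm one, equal to $1$ on $U_i$ and to $0$ on the other $U_h$. Let $g$ be the polygonal path with $g_0=0$ and $g_l=8f_{i_l}$ for $1\le l\le r$. The process $\widetilde W_t=\eta^{-1}(W_{1+\eta^2t}-W_1)$ is a copy of $W$, independent of $W_1$. By Lemma 2, the event $\sup_{t\le r}\|\widetilde W_t-g_t\|\le1$ has a positive probability which does not depend on $\eta$. Intersect it with the event of Lemma 3(ii) for $\varepsilon=\eta$. The intersection has probability at least $c\eta^{k-1}$, and on it

$$-2\eta\le\max_{U_h}W_{1+\eta^2t}-Y_1-\eta g_t(u_h)\le\eta\qquad(1\le h\le k,\ 0\le t\le r).$$

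Outside $\bigcup U_h$ we have $W_{1+\eta^2t}\le Y_1-1+9\eta<Y_1$.

For $l\le t\le l+1$, one of $g_t(u_i)$ and $g_t(u_j)$ is at least $4$, while $g_t(u_h)=0$ for the other $h$. Hence all maximizers during $[s_l,s_{l+1}]$ lie in $U_i\cup U_j$. For the same reason, the maximizer lies in $U_i$ at time $s_l$ and in $U_j$ at time $s_{l+1}$. This gives (2.4), and then (2.3) gives (2.5). We have proved (2.7).

Now turn to $W'$. Call a point of $K'$ a *leader* if it maximizes $W'_t$ for some $t\in[1,s_r]$. Let $\Gamma$ be the compact set of $(w_0,\dots,w_k)$ such that $w_i\in K_i'$ for $i\ge1$ and, for some $j$, $w_0\in K'_j$ and $|w_0-w_j|\ge\rho$. By Lemma 1 every member of $\Gamma$ is affinely independent. So $\Gamma$ is covered by finitely many products of neighborhoods to which Lemma 3(i) applies with $q=k$.

Every leader $w$ satisfies $W'_1(w)\ge Y'_1-2\eta\Xi$, where $\Xi=\sup_{t\le r}\|\widetilde W'_t\|$. The variable $\Xi$ is independent of $W_1'$, its law does not depend on $\eta$, and all its moments are finite. Conditioning on $\Xi$, we obtain

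$$P\{\text{some member of }\Gamma\text{ consists of leaders}\}\le C\eta^kE\,\Xi^k. \tag{2.8}$$

By (2.6)–(2.8), for small $\eta$ there is an outcome in $E'_\eta$ for which no member of $\Gamma$ consists of leaders. For this outcome choose a leader $w_i\in K_i'$ for each $i$. Every other leader in $K_i'$ is within $\rho$ of $w_i$. Thus $\Phi'_l$ is within Hausdorff distance $\rho$ of $\{w_{i_l},w_{i_{l+1}}\}$. By (2.3), (2.5) and the choice of the word,

$$\big||w_i-w_j|-|u_i-u_j|\big|\le2\delta,\qquad\big||w_i|-|u_i|\big|\le\delta$$

for all $i,j$. Let $\delta\to0$ and use the compactness of $K'$.

LEMMA 6. *If $F$ is full and $Y$ and $Y'$ have the same law, there is a bijection $\Lambda:K\to K'$ that preserves inner products.*

*Proof.* A full $F$ is constant on no open set. Hence $p$ takes uncountably many values on every nonempty open subset of $K$, and we can choose a dense sequence $u_1,u_2,\dots$ whose initial segments are all generic. Lemma 5 and a diagonal argument give a sequence in $K'$ with the same inner products. By continuity we obtain a map $\Lambda:K\to K'$ preserving inner products. It is necessarily odd and injective.

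Now $E\max_{\Lambda K}W_1'=EY_1=EY_1'$. Therefore $\max_{\Lambda K}f=\max_{K'}f$ for almost every value $f$ of $W'_1$, and so for every $f$ in its support. Take $f=\langle w,\cdot\rangle$, where $w=1_A-G(A)$ is a nonzero point of $K'$. We have

$$\langle w,1_B-G(B)\rangle=|w|^2\,[G(B\mid A)-G(B\mid A^c)],$$

so $f$ attains its maximum on $K'$ only at $w$. Thus $w\in\Lambda K$.

It remains to recover the coordinates from the geometry of $K$.

LEMMA 7. *If $F$ is full and a bijection $\Lambda:K\to K'$ preserves inner products, then $F$ and $G$ are related as in Theorem 1(c).*

*Proof.* Let $\mathcal O$ be the family of orthants with mass strictly between $0$ and $1$, taken modulo null sets. On $\mathcal O$ put $d(A,B)=F(A\triangle B)$, $q(A)=F(A)-\frac12$ and $v_A=1_A-F(A)$. Then

$$|v_A|^2=\tfrac14-q(A)^2,\qquad|v_A-v_B|^2=d(A,B)-[q(A)-q(B)]^2. \tag{2.9}$$

The difference $|q(A)-q(B)|$ is at most $d(A,B)$, and also at most $|q(A)|+\frac12<1$. It follows that $A\mapsto v_A$ is a homeomorphism onto its image. It also follows that the $d$-length of a continuous path in $\mathcal O$ is the limit of $\sum|v_{A_i}-v_{A_{i+1}}|^2$ over partitions of mesh tending to $0$.

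If $A_x\cap A_y$ is not null, the segments from $x$ to $x\wedge y$ and from there to $y$ give a path of length $d(A_x,A_y)$, and no path is shorter. Any two members of $\mathcal O$ have nonnull intersections with a common member of mass close to $1$, so $\mathcal O$ is connected. All of this applies to $\mathcal O'$ as well.

By Lemma 2, $K\setminus\{0\}$ is the disjoint union of the relatively closed connected sets $\{v_A:A\in\mathcal O\}$ and $\{-v_A:A\in\mathcal O\}$. The map $\Lambda^{-1}$ sends the connected set $\{v_{A'}:A'\in\mathcal O'\}$ into one of them, and by oddness it is onto that one. Replacing $\Lambda$ by $-\Lambda$ if necessary, we obtain a homeomorphism $A\mapsto A'$ of $\mathcal O$ onto $\mathcal O'$ with $\Lambda v_A=v_{A'}$. It preserves lengths of paths.

Any two members of $\mathcal O$ have nonnull intersection, because $F$ is full. Hence $d'(A',B')=d(A,B)$ whenever $A'\cap B'$ is not null. By (2.9), $q'(A')=\pm q(A)$ always, and $q'(A')q'(B')=q(A)q(B)$ for such pairs. Comparing any two members of $\mathcal O'$ with a third of mass close to $1$, we find one sign $\epsilon$ such that $q'(A')=\epsilon q(A)$ for all $A$. Now (2.9) gives $d'(A',B')=d(A,B)$ for all pairs. Since $A\subset B$ is equivalent to $d(A,B)=q(B)-q(A)$, our bijection preserves inclusion if $\epsilon=1$ and reverses it if $\epsilon=-1$.

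Suppose that $\epsilon=-1$ and $m\ge2$. Choose incomparable $x,y\in(0,1)^m$. The least upper bound $A_{x\vee y}$ of $A_x$ and $A_y$ goes to the greatest lower bound of their images, which is the intersection of those images. Computing the distance between the images, we get

$$d(A_x,A_y)=2F(x\vee y)-F(x)-F(y).$$

This says that $A_{x\vee y}\setminus(A_x\cup A_y)$ is null, contrary to fullness. If $\epsilon=-1$ and $m=1$, we compose the bijection with $A_x\mapsto A_{1-x}$. In all cases, then, we have a bijection of $\mathcal O$ onto $\mathcal O'$ that preserves mass, and preserves inclusion in both directions.

Let $C_i(t)=\{y:y_i\le t\}\in\mathcal O$, $0<t<1$. The only members of $\mathcal O$ containing $C_i(t)$ are the nested sets $C_i(s)$, $s\ge t$. The image of $C_i(t)$ is an intersection of finitely many coordinate half-spaces of $I^{m'}$, and these must therefore be nested. So the image is $\{y:y_j\le t\}$ for some $j$. By inclusion and mass, the same $j$ serves for every $s\ge t$. Some index $j(i)$ occurs for arbitrarily small $t$, and hence serves for all $t$. The indices $j(i)$ are distinct, by injectivity.

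Greatest lower bounds are preserved, so the image of $A_x$ is $\{y:y_{j(i)}\le x_i,\ 1\le i\le m\}$. Thus the coordinates $j(1),\dots,j(m)$ have d.f. $F$ under $G$. The others are redundant, because the map is onto. If $G$ is full there are no others, since distinct points of $T'$ then give distinct members of $\mathcal O'$.

*Proof of Theorem 1.* The process $e^{-s/2}W_{e^s}$ is stationary and Gaussian, with correlations tending to $0$. Its norm $\bar Y_s=e^{-s/2}Y_{e^s}$ is therefore stationary and ergodic. For a real sequence $(d_n)$ and $s\ge0$, put $\bar d_s=n^{1/2}d_n$ with $n=\lfloor e^s\rfloor$. Let $\mathcal S_F$ be the set of sequences for which

$$\lim_{S\to\infty}\frac1S\int_0^S\exp\Big(i\sum_j\theta_j\bar d_{s+s_j}\Big)ds=E\exp\Big(i\sum_j\theta_j\bar Y_{s_j}\Big) \tag{2.10}$$

for all finite families of rational $\theta_j$ and rational $s_j\ge0$. This is a Borel set, and it satisfies (b).

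We have w.p.1 $Y_n=o(n)$ and $\sup_{n\le t\le n+1}\|W_t-W_n\|=O(\log n)$. So (1.4) gives $\bar D_s-\bar Y_s\to0$, and (a) follows from the ergodic theorem.

Finally, suppose that one sequence lies in both $\mathcal S_F$ and $\mathcal S_G$. By (2.10), stationarity and continuity, $\bar Y$ and $\bar Y'$ have the same law, and hence so do $Y$ and $Y'$. Lemmas 6 and 7 give (c).

**3. Proof of Theorem 3.** In this section $\mathcal E$ is any separable Banach space. The case $\sigma=0$ is trivial, so we scale to $\sigma=1$. The Cameron–Martin norm $|\cdot|_0$ of $W_1$ then satisfies $\|h\|\le|h|_0$, and by compactness there is an $e$ with $\|e\|=|e|_0=1$. Put $R=2\mu$. Since $\mu\ge(2/\pi)^{1/2}$, we have $R>1.59$.

Let $\gamma$ and $\beta$ be the laws of $W$ and $B$ on the time interval $[0,1]$, and let $\nu$ stand for either of them. Write $\|w\|_*$ for the maximum norm of a path. The Cameron–Martin norm for $\gamma$ is given by $|g|^2=\int_0^1|\dot g_t|_0^2\,dt$, and similarly for $\beta$. In particular $\|g\|_*\le|g|$.

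Call a path *large* if $\|w\|_*>2R$. Doob's inequality gives

$$\nu\{\|w\|_*\le R\}\ge\tfrac12,\qquad\nu\{w\text{ is large}\}\le\tfrac14. \tag{3.1}$$

For a Cameron–Martin path $g$, let $\nu_g$ be $\nu$ conditioned on $\|w-g\|_*\le R$. By (1.5),

$$\nu_g\le2\exp(|g|^2/2)\,\nu. \tag{3.2}$$

We first approximate large paths by paths for which this factor has a small integral.

LEMMA 8. *To $\nu$-almost every large $w$ one can assign, measurably, a Cameron–Martin path $g(w)$ with $\|w-g(w)\|_*\le2R$, so that*

$$\int_{w\text{ large}}|g(w)|^j\exp(|g(w)|^2/2)\,\nu(dw)\le\tfrac1{10}\qquad(j=0,1). \tag{3.3}$$

*Proof.* Let $a(w)=\inf\{|h|:\|w-h\|_*\le R\}$. By (1.6) and (3.1), $\nu\{a>t\}\le\int_t^\infty\varphi$ for $t\ge0$. For large $w$ with $a(w)<\infty$, choose $h$ with $\|w-h\|_*\le R$ and $|h|<a(w)+0.05$. Then $|h|>R>1.55$, and $g=(1-1.55/|h|)h$ satisfies

$$\|w-g\|_*<2R,\qquad|g|<a(w)-\tfrac32.$$

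Let $g(w)$ be the first member of a fixed dense sequence in the Cameron–Martin space that satisfies both of these strict inequalities. The integral in (3.3) is at most

$$\int_0^\infty s^j\exp(s^2/2)\,\varphi(s+\tfrac32)\,ds=(\tfrac23)^{j+1}\varphi(\tfrac32)<\tfrac1{10}.$$

We shall construct the coupling on successive blocks of time. It is not enough to keep $\|W\|$ near $|B|$, since from an unfavorable position of $W$ its norm may vary too slowly to follow $B$. We therefore also keep $W$ near $Be$ in conditional mean, given the past of $B$. The next lemma carries both properties through one block.

LEMMA 9. *Let $x$ be real, and let $\pi$ be a probability measure on $\mathcal E$ such that*

$$\big|\|z\|-|x|\big|\le3R\quad\pi\text{-a.e.},\qquad\int\|z-xe\|\,\pi(dz)\le3R. \tag{3.4}$$

*There is a joint law of $(z,w,b)$, depending measurably on $(x,\pi)$, under which $(z,w)$ has law $\pi\times\gamma$, $b$ has law $\beta$, and w.p.1*

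$$\sup_{t\le1}\big|\|z+w_t\|-|x+b_t|\big|\le9R, \tag{3.5}$$

$$E\big\{\|z+w_1-(x+b_1)e\|\ \big|\ b\big\}\le12R. \tag{3.6}$$

*Proof.* Put $\alpha=\pi\times\gamma$, and call $(z,w)$ large if $w$ is. A subscript $L$ on a measure will denote its restriction to the large elements. We define two transition kernels, which find partners for the large elements on the two sides.

For large $(z,w)$, let $g=g(w)$ and

$$\phi_t=\pm(\|z+g_t\|-\|z\|),$$

with the plus sign if $x\ge0$ and the minus sign otherwise. Since $|\phi_t-\phi_s|\le\int_s^t|\dot g|_0$, this is a real Cameron–Martin path with $|\phi|\le|g|$. Let the kernel $P_1$ draw $b$ from $\beta_\phi$. Then $\|z+w_t\|$ is within $2R$ of $\|z+g_t\|$. The latter is within $3R$ of $|x+\phi_t|$, which is within $R$ of $|x+b_t|$. So (3.5) holds for these triples. They also satisfy

$$\|z+w_1-(x+b_1)e\|\le\|z-xe\|+3R+2|g|. \tag{3.7}$$

By (3.2) and (3.3), $\alpha_LP_1\le\frac15\beta$.

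For large $b$, let $\phi=g(b)$. Let $\pi^*$ be $\pi$ conditioned on $\|z-xe\|\le6R$, so that $\pi^*\le2\pi$ by (3.4). Let the kernel $P_2$ draw $(z,w)$ from $\pi^*\times\gamma_{\phi e}$. For these triples,

$$\|z+w_t-(x+b_t)e\|\le6R+R+2R=9R\qquad(0\le t\le1), \tag{3.8}$$

so (3.5) holds again. Since $|\phi e|=|\phi|$, (3.2) and (3.3) give $\beta_LP_2\le\frac25\alpha$.

Each kernel may use up some large elements of the other side. To allow for this, we seek measures $0\le\kappa\le\alpha_L$ and $0\le\lambda\le\beta_L$ with

$$\kappa=\alpha_L-(\lambda P_2)_L,\qquad\lambda=\beta_L-(\kappa P_1)_L. \tag{3.9}$$

Substitute the second equation in the first. By the two bounds just proved, this gives an order-preserving map of $\{\kappa:0\le\kappa\le\alpha_L\}$ into itself. Its iterates from $0$ increase to a fixed point, by monotone convergence. Thus (3.9) has a solution.

Consider the two measures on triples

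$$\kappa(dz,dw)\,P_1(z,w;db),\qquad\lambda(db)\,P_2(b;dz,dw).$$

Their sum has marginals $\kappa+\lambda P_2$ and $\lambda+\kappa P_1$. These agree with $\alpha$ and $\beta$ on large elements, and are at most $\alpha$ and $\beta$ elsewhere. The remainders $\alpha_0$ and $\beta_0$ therefore give no mass to large elements. They have the same total mass $c$, and $c\ge\frac12$ by (3.1). Add $c^{-1}\alpha_0\times\beta_0$ as a third part. The resulting law has the required marginals. On the third part, the left side of (3.5) is at most $7R$.

To prove (3.6), weight each part by $\|z+w_1-(x+b_1)e\|$ and take the density of its $b$-marginal with respect to $\beta$. The conditional mean is the sum of these three densities. By (3.2)–(3.4) and (3.7), the first is at most

$$2\big(\tfrac{6R}{10}+\tfrac2{10}\big)\le2R.$$

The second is at most $9R$, by (3.8), and vanishes unless $b$ is large. The third vanishes when $b$ is large, and is at most

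$$c^{-1}\int\|z-xe\|\,d\alpha_0+4R\le10R.$$

This proves (3.6). Every step of the construction is measurable in $(x,\pi)$.

*Proof of Theorem 3.* Let $t_j=(16^j-1)/15$, so that $t_0=0$ and $t_{j+1}-t_j=16^j$. Suppose that $W$ and $B$ have been constructed on $[0,t_j]$, each with its correct law. Put

$$z=4^{-j}W_{t_j},\qquad x=4^{-j}B_{t_j},$$

and let $\pi$ be the conditional law of $z$ given $(B_t,\ t\le t_j)$. Suppose that (3.4) holds w.p.1, as it does for $j=0$.

Draw $w$ from $\gamma$, independently of everything constructed so far. Then draw $b$ from its conditional law given $(z,w)$ in Lemma 9, and put

$$W_{t_j+16^jt}=4^j(z+w_t),\qquad B_{t_j+16^jt}=4^j(x+b_t)\qquad(0\le t\le1).$$

The extended $W$ has the correct law. Given the past of $B$, the triple $(z,w,b)$ has the law of Lemma 9. Hence $b$ has law $\beta$ and is independent of that past, so the extended $B$ has the correct law too. On division by $4$, (3.5) and (3.6) give (3.4) for $j+1$. The construction thus continues indefinitely.

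If $t_j\le t\le t_{j+1}$ and $j\ge1$, then $t\ge16^{j-1}$, and (3.5) gives

$$\big|\|W_t\|-|B_t|\big|\le9R\cdot4^j\le36Rt^{1/2}=72\mu t^{1/2}.$$

This is (1.3) for $t\ge1$. By Brownian scaling, for every $k$ there is a coupling in which the inequality holds for all $t\ge1/k$. The couplings of two fixed laws on Polish spaces form a weakly compact set, and for each $k$ this requirement defines a closed set of pairs of paths. Any limit point of these couplings therefore satisfies (1.3) for all $t\ge0$.
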